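\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bfb}{\boldsymbol{b}}
\newcommand{\bfc}{\boldsymbol{c}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\bfy}{\boldsymbol{y}}
\newcommand{\bfz}{\boldsymbol{z}}
\newcommand{\pr}{\mathsf{Pr}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\ent}{\mathsf{H}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\del}{\mathsf{Del}}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{\textbf{On the Decoding Error Weight of Low-Redundancy Codes\\ over the $k$-Deletion Channel}}
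\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-deletion channel removes $k$ uniformly chosen symbols from a word of length $n$. A decoder that returns the channel output is at Levenshtein distance $k$ from the transmitted word, while enough redundancy brings the expected distance to zero. This paper studies the codes between these two extremes. Fix an alphabet size $q$, an integer $a\ge0$ and $\varepsilon>0$, and let $1\le k\le n^{1-\varepsilon}$. Suppose that the allowed redundancy is above $a\log_q(n/k)$ and below $(a+1)\log_q\bigl(n/(k\ln 2k)\bigr)$, in both cases by a margin that tends to infinity. We prove that the minimum expected distance for a uniformly chosen codeword, over all codes and all decoders, is then
$$k-\max_{0\le\lambda\le1}\sum_{j=1}^{a}j\binom kj\lambda^j(1-\lambda)^{k-j}+o(1).$$
It is attained by protecting only a prefix of the word against $a$ deletions. For constant $k$, the optimal distance is therefore asymptotically a staircase function of the redundancy, which drops only within $O(1)$ symbols of the multiples of $\log_q n$. For $k=2$ its levels are $2$, $3/2$ and $0$. As $k$ grows, the first step tends to $1/\eu$ of a deletion. An analogous formula is derived for independent deletions with probability $p\le n^{-\varepsilon}$, when $np\to\infty$ and the redundancy is a fixed non-integer multiple of $\log_q(1/p)$.
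\end{abstract}

\section{Introduction}\label{sec:intro}

Deletions occur in DNA-based storage and in file synchronization, and much effort has gone into finding the redundancy needed to correct them. One deletion in a binary word of length $n$ is corrected by the Varshamov--Tenengolts codes~\cite{VT}, with about $\log_2 n$ redundant bits. For a constant number $k$ of worst-case deletions, Levenshtein~\cite{L66} placed the optimal redundancy between roughly $k\log_2 n$ and $2k\log_2 n$; see~\cite{SB21,EG26} for later constructions and bounds. The requirement has been relaxed by allowing a list of candidates~\cite{GH21,Lin26} or a small probability of failure~\cite{KE19,CL}. In all of these models, the goal is still to recover the whole word.

Sabary, Bar-Lev, Gershon, Yucovich and Yaakobi~\cite{SBGYY} measure a decoder by the expected Levenshtein distance between its output and the transmitted word. Their decoders may output non-codewords, and so they receive credit for correcting some of the deletions. One of their channels is the \emph{$k$-deletion channel}, in which the set of deleted positions is a uniform $k$-subset. They prove that if $k=1$ and the code is the entire binary space, then no decoder beats the \emph{lazy decoder}, which returns the channel output, and they go on to study $k=2$. Approximate recovery without coding is also the subject of~\cite{CDLSS,CDK21}.

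The expected distance is defined in~\cite{SBGYY} for an arbitrary code. This leads to the question of the present work: \emph{if a code has too little redundancy to correct all $k$ deletions, how many of them can it correct on average?} We have not found this question in the literature. Describing one deletion takes about $\log_q(n/k)$ symbols, so one might expect each such unit of redundancy to reduce the distance by one, and a fraction of a unit to give a proportional reduction.

We show that both expectations are wrong, and we find the exact asymptotic answer. Let $k\le n^{1-\varepsilon}$ and let the redundancy be $\alpha\log_q(n/k)$, for a fixed non-integer $\alpha>0$. Then the best code and decoder reduce the distance by $\gamma(k,\lfloor\alpha\rfloor)+o(1)$, where
\begin{equation}\label{eq:gamma}
\gamma(k,a)\triangleq\max_{0\le\lambda\le1}\sum_{j=1}^{a}j\binom kj\lambda^j(1-\lambda)^{k-j}
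=\max_{0\le\lambda\le1}k\lambda\,\pr\{\Bin(k-1,\lambda)\le a-1\}
\end{equation}
and terms with $j>k$ are zero. Thus the fractional part of $\alpha$ is useless. Moreover, $\gamma(k,a)<a$ whenever $0<a<k$; see Table~\ref{tab:gamma}. Theorem~\ref{th:main} gives a finer statement, which for constant $k$ determines the location of each step up to $O(1)$ symbols.

\begin{table}[h]
\centering
\caption{The optimal reduction $\gamma(k,a)$ of the expected distance.}\label{tab:gamma}
\begin{tabular}{c|cccc}
 & $a=1$ & $a=2$ & $a=3$ & $a=4$\\ \hline
$k=2$ & $0.5$ & $2$ & $2$ & $2$\\
$k=3$ & $0.444$ & $1.155$ & $3$ & $3$\\
$k=4$ & $0.422$ & $1.040$ & $1.890$ & $4$\\
$k\to\infty$ & $0.368$ & $0.840$ & $1.371$ & $1.942$
\end{tabular}
\end{table}

The optimal scheme is simple. It protects the first $\lambda n$ symbols by a checksum, repairs them if they suffered at most $a$ deletions, and is lazy otherwise. Our main contribution is the converse, which makes no assumption on the structure of the code. We first show that a decoder gains only from deletions that it can locate. Next, the redundancy does not suffice for $a+1$ deletions to be located one after another. Finally, what remains is an extremal problem about sums of geometric random variables, which we solve exactly.

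Partial correction has a long history for substitutions and erasures. It includes lossy coding with side information~\cite{WZ76}, error-reducing codes~\cite{S96}, and graceful degradation~\cite{RP19}, all of which concern a number of errors proportional to the length. The quantity $\gamma(k,a)$ is familiar from random access. It is the best throughput of slotted ALOHA with $k$ users and a receiver that resolves up to $a$ packets, a case of the model of~\cite{GVS88}. Schemes of this kind were shown in~\cite{MFT12} to be optimal for a symmetric deterministic random access channel. There the users encode separately, whereas a code here may impose any joint constraint on its $n$ symbols. Two steps of our converse adapt known ideas. The fact that two disjoint alignments force repetitions is used in edit distance algorithms~\cite{CKW23}, and bounding the size of a code through the entropy of the deleted positions is used for the deletion channel capacity~\cite{KMS10}.

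We proceed as follows. Section~\ref{sec:defs} gives the definitions and states the main theorem. Section~\ref{sec:code} presents the code and its decoder. Section~\ref{sec:loc} bounds the gain of any decoder by the number of located deletions, and Section~\ref{sec:count} bounds this number. Section~\ref{sec:cons} treats constant $k$ and independent deletions, and Section~\ref{sec:conc} lists open problems.

\section{Definitions and Preliminaries}\label{sec:defs}

Let $\Sigma_q=\{0,\ldots,q-1\}$, $[n]=\{1,\ldots,n\}$ and $[i,j]=\{i,\ldots,j\}$. We write $\log$ for $\log_q$, and $\ent$ for entropy in nats. For a word $\bfx$ and a set $T$ of positions, $\bfx_T$ is the projection of $\bfx$ on $T$, and $\bfx\setminus T$ is the word left after deleting these positions. The \emph{Levenshtein distance} $d(\bfx,\bfy)$ is the least number of insertions and deletions that turn $\bfx$ into $\bfy$. An \emph{alignment} of two words is an order-preserving matching between equal symbols. It is \emph{optimal} if it leaves exactly $d(\bfx,\bfy)$ symbols unmatched.

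A word of length $m$ has $m+1$ \emph{gaps}, numbered $0,\ldots,m$, where gap $g$ follows the first $g$ symbols. A deleted position $e\in T$ \emph{falls in} the gap $g(e,T)\triangleq e-|T\cap[e]|$ of $\bfx\setminus T$. For $v,\sigma\ge1$, a \emph{$(v,\sigma)$-repeat} begins at position $i$ of $\bfx$ if $\bfx_{[i,i+v-1]}=\bfx_{[i+\sigma,i+\sigma+v-1]}$. In a uniform word this has probability $q^{-v}$, whenever both segments exist.

The \emph{redundancy} of a nonempty code $\cC\subseteq\Sigma_q^n$ is $n-\log|\cC|$. Unless stated otherwise, $X$ is uniform on $\cC$, the set $S$ is an independent uniform $k$-subset of $[n]$, and $Y=X\setminus S$ is the channel output. A \emph{decoder} is any map $\cD:\Sigma_q^*\to\Sigma_q^*$.

\begin{definition}\textbf{\emph{The gain and the optimal error weight.}}
The \emph{gain} of $\cC$ and $\cD$ is
$$G(\cC,\cD)\triangleq k-\E\,d(\cD(Y),X).$$
For $r\ge0$, the \emph{optimal error weight} $W(n,k,r)$ is the minimum of $\E\,d(\cD(Y),X)$ over all codes of redundancy at most $r$ and all decoders.
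\end{definition}

The lazy decoder has gain $0$, so $W(n,k,r)\le k$. In the terminology of~\cite{SBGYY}, $W(n,k,r)/n$ is the expected normalized distance of the ML$^*$ decoder of the best code.

\begin{theorem}\label{th:main}
Fix integers $q\ge2$ and $a\ge0$, and fix $\varepsilon>0$. Let $k=k(n)$ and $r=r(n)$ satisfy $1\le k\le n^{1-\varepsilon}$ and $r\ge0$. The following statements hold as $n\to\infty$.
\begin{enumerate}
\item If $a=0$ or $r-a\log(n/k)\to\infty$, then $W(n,k,r)\le k-\gamma(k,a)+o(1)$.
\item If $(a+1)\log\dfrac{n}{k\ln 2k}-r\to\infty$, then $W(n,k,r)\ge k-\gamma(k,a)-o(1)$.
\end{enumerate}
\end{theorem}

Throughout, $n$ is sufficiently large, and constants may depend on $q$, $a$ and $\varepsilon$.

\section{The Prefix Code and Its Decoder}\label{sec:code}

This section proves the first part of Theorem~\ref{th:main}. The lazy decoder settles $a=0$, so let $a\ge1$, and let $\lambda$ attain the maximum in~(\ref{eq:gamma}). Comparison with the value at $1/k$ gives
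$$1/\eu\le\gamma(k,a)\le\min\bigl\{k\lambda,\ a\,\pr\{\Bin(k,\lambda)\le a\}\bigr\}.$$
Together with Chebyshev's inequality, this shows that $k\lambda=\Theta(1)$. Put $m=\lfloor\lambda n\rfloor$. Then $m=\Theta(n/k)$, so $m\to\infty$ and $q^r/m^a\to\infty$. By Bertrand's postulate, there is a prime $P$ with $m^a=o(P)$ and $P=o(q^r)$.

\begin{definition}\textbf{\emph{The prefix code and the prefix decoder.}}
For $\bfc\in\mathbb Z_P^m$ and $b\in\mathbb Z_P$, a word $\bfu\in\Sigma_q^m$ \emph{passes} if $\sum_i c_iu_i\equiv b\pmod P$. The code $\cC_{\bfc,b}$ consists of all $\bfx\in\Sigma_q^n$ such that $\bfx_{[m]}$ passes.

On input $\bfy$, the decoder $\cD_{\bfc,b}$ goes over $j=0,1,\ldots,a$, skipping those with $m-j>|\bfy|$. At stage $j$, its \emph{candidates} are the length-$m$ supersequences of $\bfy_{[m-j]}$. As soon as a candidate passes, the decoder substitutes it for the prefix $\bfy_{[m-j]}$ and returns the resulting word. If none passes, it returns $\bfy$.
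\end{definition}

The decoder examines $O(m^a)$ candidates. Its analysis is a random hashing argument, with some care for the unknown end of the prefix in $\bfy$.

\begin{lemma}\label{lem:ach}
For some $\bfc$ and $b$, the code $\cC_{\bfc,b}$ has redundancy at most $r$ and $G(\cC_{\bfc,b},\cD_{\bfc,b})\ge\gamma(k,a)-o(1)$.
\end{lemma}

\begin{IEEEproof}
Choose $X\in\Sigma_q^n$ and $\bfc$ uniformly and independently. Let $\bfu=X_{[m]}$, let $b$ be the checksum of $\bfu$, and let $N=|S\cap[m]|$. The decoder's output $\bfz$ is within distance $a$ of $Y$, so $k-d(\bfz,X)$ always lies between $-a$ and $a$.

The candidates do not depend on $\bfc$, and each candidate other than $\bfu$ passes with probability $1/P$. Hence, with probability $1-o(1)$, none of them passes. Assume that this is the case. Then either $\bfz=Y$, or the decoder finds $\bfu$ at some stage $j$. If $N\le a$, then $\bfu$ is a candidate at stage $N$, so it is found. In every case in which it is found we have $j\le N$. The word $\bfz$ then consists of $\bfu$ followed by a subsequence of $X_{[m+1,n]}$, and its length is $n-k+j$. Thus $k-d(\bfz,X)=j\ge0$.

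We next show that the event $j<N\le a$ has probability $o(1)$. Let $D=\lfloor\sqrt m\rfloor$. Except with probability $kD/n=o(1)$, the last $D$ positions of $\bfu$ are not deleted, and then $Y_i=u_{i+N}$ for the last $D$ indices $i$ of $[m-N]$. If $j<N$, then $Y_{[m-N+1]}$ is a subsequence of $\bfu$, so $Y_{[m-N]}$ is a subsequence of $\bfu_{[m-1]}$. Therefore $Y_i=u_{i+\delta_i}$ for a nondecreasing sequence $\delta_i\in[0,N-1]$. This sequence is constant on at least $D/a$ consecutive indices among the last $D$. Hence $\bfu$ has a $(\lceil D/a\rceil,\sigma)$-repeat with $\sigma\le a$, which has probability at most $amq^{-D/a}=o(1)$.

It follows that
$$\E[k-d(\bfz,X)]\ge\sum_{j=1}^a j\,\pr\{N=j\}-o(1)=\gamma(k,a)-o(1).$$
The last step uses that the hypergeometric variable $N$ is within total variation distance $O(k/n)$ of $\Bin(k,m/n)$~\cite{DF80}, and hence also of $\Bin(k,\lambda)$.

Given $(\bfc,b)$, the word $X$ is uniform on $\cC_{\bfc,b}$. So the left-hand side is an average of the gains $G(\cC_{\bfc,b},\cD_{\bfc,b})$, each of absolute value at most $a$. The codes with fewer than $q^{n-r}$ words have total weight at most $Pq^{-r}=o(1)$ in this average, and the lemma follows.
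\end{IEEEproof}

\section{From Decoders to Located Deletions}\label{sec:loc}

In this section and the next one, we assume the hypothesis of the second part of Theorem~\ref{th:main}, and $\cC$ is any code of redundancy at most $r$. We may also assume that $k\ge a+1$, since otherwise $\gamma(k,a)=k$.

Let $v=\lceil\theta\ln 2k\rceil$, where $\theta=\theta(n)\le\ln n$ tends to infinity slowly enough that
\begin{equation}\label{eq:v}
q^r(kv/n)^{a+1}\to0.
\end{equation}
Then $q^r\le(n/k)^{a+1}$, $v=O(\ln^2n)$ and $kvq^{-v}\to0$. We also set
$$M=\lceil3/\varepsilon\rceil,\qquad w=15Mv,\qquad \ell=\lceil\ln^3n\rceil.$$

\subsection{The Locator}

\begin{definition}\textbf{\emph{The locator.}}
Let $\bfy$ be a possible channel output. A gap $g$ of $\bfy$ is \emph{heavy} if
$$\pr\{\,|g(e,S)-g|\le w\text{ for some }e\in S\mid Y=\bfy\}>\frac1{6M}.$$
A word $\bfy\in\Sigma_q^{n-k}$ is \emph{likely} if $\pr\{Y=\bfy\}\ge n^{-2}q^{-(n-k)}$. For a likely $\bfy$, the \emph{locator} $\Lambda(\bfy)$ is the set of gaps within distance $w$ of a heavy gap. For any other $\bfy$, it is empty.
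\end{definition}

\begin{lemma}\label{lem:size}
There is a constant $J_0$ such that every set $\Lambda(\bfy)$ is covered by $J_0$ intervals of $6w+1$ gaps.
\end{lemma}

\begin{IEEEproof}
Let $\bfy$ be likely. For each value of $S$, at most $q^k$ words $\bfx$ satisfy $\bfx\setminus S=\bfy$. Hence, for every family $\mathcal F$ of $k$-sets,
\begin{equation}\label{eq:post}
\pr\{S\in\mathcal F\mid Y=\bfy\}\le\frac{\pr\{S\in\mathcal F\}\,q^k/|\cC|}{n^{-2}q^{-(n-k)}}\le n^{a+3}\,\pr\{S\in\mathcal F\}.
\end{equation}
Put $j=\lceil(a+4)/\varepsilon\rceil$ and $J_0=12Mj$. Suppose that there are $J_0$ heavy gaps at pairwise distances greater than $2w$, and consider the disjoint windows of radius $w$ around them. Given $Y=\bfy$, the number of windows in which a deletion falls is at most $J_0$ and has mean greater than $2j$. So it is at least $j$ with conditional probability at least $j/J_0$.

Without conditioning, the numbers of deletions in the gaps form a uniform composition of $k$ into $n-k+1$ nonnegative parts. Thus $j$ given gaps all receive a deletion with probability $\binom{n-j}{k-j}/\binom nk\le(k/n)^j$. The probability that at least $j$ windows receive one is therefore at most $2^{J_0}((2w+1)k/n)^j=o(n^{-a-3})$. This contradicts~(\ref{eq:post}).

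Consequently, a maximal set of heavy gaps at pairwise distances greater than $2w$ has fewer than $J_0$ members. Every gap in $\Lambda(\bfy)$ is within distance $3w$ of one of them.
\end{IEEEproof}

\begin{definition}\textbf{\emph{The located deletions.}}
Let $J=MJ_0$. The set $R_{\bfx}(S)$ of \emph{located deletions} is $\{e\in S: g(e,S)\in\Lambda(\bfx\setminus S)\}$ if this set has at most $J$ elements, and is empty otherwise.
\end{definition}

Call the pair $(X,S)$ \emph{typical} if $Y$ is likely, $X$ has no $(\ell,\sigma)$-repeat for any $\sigma$, and every $30M\ell$ consecutive positions contain at most $M$ elements of $S$. The probability that the pair is not typical is at most
\begin{equation}\label{eq:typ}
n^{-2}+q^rn^2q^{-\ell}+n(30M\ell k/n)^{M+1}=O(n^{-2}).
\end{equation}
For a typical pair, at most $M$ deletions fall in any $6w+1$ consecutive gaps. Indeed, otherwise $M+1$ of them would lie among $6w+M+1\le30M\ell$ consecutive positions. By Lemma~\ref{lem:size}, the set $R_X(S)$ then contains every deletion that falls in $\Lambda(Y)$.

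Call a position of $X$ \emph{irregular} if a $(v,\sigma)$-repeat with $\sigma\le5M$ begins within distance $2w$ of it. Let $Z$ be the number of irregular positions in $S$. The following claim is proved in Appendix~\ref{app:A}.

\begin{claim}\label{cl:irr}
It holds that $\E Z=o(1)$.
\end{claim}

\subsection{The Gain of an Arbitrary Decoder}

Fix $\bfx$, $S$, $\bfy=\bfx\setminus S$ and $\bfz=\cD(\bfy)$. We identify the symbols of $\bfy$ with the surviving symbols of $\bfx$. Let $\cA$ be an optimal alignment of $\bfy$ and $\bfz$, chosen as a function of $\bfy$ alone. Let $\cB$ be an optimal alignment of $\bfx$ and $\bfz$.

Removing the matched pairs that are common to $\cA$ and $\cB$ cuts the three words into corresponding \emph{pieces} $(\bfx',\bfy',\bfz')$, whose components may be empty. For a piece, write
$$h=|\bfx'|-|\bfy'|,\qquad s=d(\bfy',\bfz'),\qquad s'=d(\bfx',\bfz').$$
The triangle inequality gives $|s-s'|\le h$. Both alignments restrict to optimal alignments on each piece, so
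\begin{equation}\label{eq:pieces}
k-d(\bfz,\bfx)=\sum_{\text{pieces}}(h-s').
\end{equation}

\begin{claim}\label{cl:rep}
Let $u,t$ be positive integers, and consider a piece with $h+s+s'\le2u$. Every segment of $\bfx'$ of length $3ut$ contains a segment of length $t$ that reappears in $\bfx'$ at a nonzero shift of absolute value at most $u$.
\end{claim}

\begin{IEEEproof}
Follow $\cA$ from $\bfx'$ to $\bfz'$, and then $\cB$ back to $\bfx'$. This gives an increasing partial map $\pi$ on the positions of $\bfx'$, which preserves symbols. It has no fixed point, because $\cA$ and $\cB$ have no common pair inside the piece. Its domain has size at least
$$\frac{|\bfy'|+|\bfz'|-s}2+\frac{|\bfx'|+|\bfz'|-s'}2-|\bfz'|=|\bfx'|-\frac{h+s+s'}2 .$$
So the domain and the range each miss at most $u$ positions. It follows that $|\pi(i)-i|\le u$, and that the domain splits into at most $2u+1$ intervals on each of which $\pi$ is a translation. A segment that meets each of these intervals in fewer than $t$ positions has length at most $(2u+1)(t-1)+u<3ut$.
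\end{IEEEproof}

\begin{theorem}\label{th:red}
Every decoder $\cD$ satisfies $G(\cC,\cD)\le\E|R_X(S)|+o(1)$.
\end{theorem}

\begin{IEEEproof}
If $d(\cD(\bfy),\bfy)>2k$, then returning $\bfy$ is better for every possible transmitted word. So we may assume that $d(\cD(\bfy),\bfy)\le2k$ for all $\bfy$.

Call the symbols left unmatched by $\cA$ \emph{edits}. The \emph{location} of an unmatched symbol $y_i$ is the gap $i$. The location of an unmatched symbol of $\bfz$ is the index in $\bfy$ of the last pair of $\cA$ before it, or $0$ if there is none. Within one piece, the locations of the edits and the gaps of the deletions lie among $|\bfy'|+1$ consecutive gaps.

An edit is \emph{light} if its location is not heavy. Let $\chi_f$ be the indicator that a deletion falls within distance $w$ of the location of the edit $f$. We show that every typical pair satisfies
\begin{equation}\label{eq:charge}
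k-d(\bfz,\bfx)\le|R_{\bfx}(S)|+3MZ+\sum_{f\text{ light}}\Bigl(3M\chi_f-\frac12\Bigr).
\end{equation}
Both sides are sums over the pieces, by~(\ref{eq:pieces}), and we compare them piece by piece.

First observe that $s<4h$ implies $1\le h\le M$. Indeed, in that case $h+s+s'<10h$, so Claim~\ref{cl:rep} with $u=5h$ and $t=\ell$ gives $|\bfx'|<15h\ell$. Typicality then gives $h\le M\lceil h/(2M)\rceil$, which forces $h\le M$.

\textbf{Case 1:} $s\ge4h$. Here $h-s'\le2h-s\le-s/2$. The piece has $s$ edits, so it contributes at least $-s/2$ to the right-hand side.

\textbf{Case 2:} $s<4h$ and $|\bfx'|\ge w$. Apply Claim~\ref{cl:rep}, with $u=5M$ and $t=v$, to a segment of length $w$ that contains a deleted position. This position is then irregular. So the piece contributes at least $3M-s/2\ge M\ge h$.

\textbf{Case 3:} $s<4h$ and $|\bfx'|<w$. Now $\chi_f=1$ for every edit of the piece, so all its terms on the right are nonnegative. If $s=0$, then $h-s'=0$. If the piece has a light edit, this edit contributes $3M-1/2\ge h$. In the remaining case some edit has a heavy location, and so all $h$ deletions of the piece are located.

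This proves~(\ref{eq:charge}). For a pair that is not typical, the left-hand side is at most $k$ and the right-hand side is at least $-k$. By~(\ref{eq:typ}), such pairs cost $O(k/n^2)$ in expectation. The light edits and their locations are determined by $Y$, and each of them satisfies $\E[\chi_f\mid Y]\le1/(6M)$. Hence the last sum in~(\ref{eq:charge}) has nonpositive expectation, and Claim~\ref{cl:irr} completes the proof.
\end{IEEEproof}

\section{The Number of Located Deletions}\label{sec:count}

It remains to prove that $\E|R_X(S)|\le\gamma(k,a)+o(1)$. For $B\subseteq[n]$ with $|B|<k$ and a position $e\notin B$, define
$$\varphi_{\bfx}(e\mid B)\triangleq\pr\{e\in R_{\bfx}(S)\mid B\cup\{e\}\subseteq S\},\qquad\varphi_{\bfx}(e)\triangleq\varphi_{\bfx}(e\mid\emptyset).$$
For every $\bfx$ we have
\begin{equation}\label{eq:mass}
\frac kn\sum_{e=1}^n\varphi_{\bfx}(e)=\E|R_{\bfx}(S)|\le J.
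\end{equation}
Let $e_1,\ldots,e_k$ be the elements of $S$ in a uniformly random order.

\subsection{Chains of Located Deletions}

A receiver that sees fewer than $k$ deletions can make the remaining ones itself, and then use the locator.

\begin{lemma}\label{lem:sim}
There is $L=O(v)$ with the following property. For each $t\in[k]$, there is a randomized map $\Lambda_t$ that assigns to every word of length $n-t$ a set of at most $L$ of its gaps, such that for all $\bfx$, all $t$-sets $T$ and all $e\in T$,
$$\pr\{g(e,T)\in\Lambda_t(\bfx\setminus T)\}\ge\varphi_{\bfx}(e\mid T\setminus\{e\}).$$
\end{lemma}

\begin{IEEEproof}
Let $L=J_0(6w+1)+J$. Delete $k-t$ uniformly chosen symbols from the given word, and call the result $\bfy$. A gap of $\bfy$ in which $i$ of the new deletions fall arises by merging $i+1$ gaps of the given word. Output all the gaps that are merged into gaps of $\Lambda(\bfy)$, unless there are more than $L$ of them, in which case output $\emptyset$.

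On input $\bfx\setminus T$, we have $\bfy=\bfx\setminus S$ for a uniform $k$-set $S\supseteq T$. If $e\in R_{\bfx}(S)$, then at most $J$ deletions fall in $\Lambda(\bfy)$. So the list is not discarded, and it contains $g(e,T)$.
\end{IEEEproof}

For $\zeta>0$, a sequence $(b_1,\ldots,b_{a+1})$ of distinct positions is a \emph{$\zeta$-chain} of $\bfx$ if $\varphi_{\bfx}(b_t\mid\{b_1,\ldots,b_{t-1}\})\ge\zeta$ for all $t\in[a+1]$.

\begin{lemma}\label{lem:chain}
For fixed $\zeta>0$, the expected number of $\zeta$-chains of $X$ is $o\bigl((n/k)^{a+1}\bigr)$.
\end{lemma}

\begin{IEEEproof}
Put $\psi_t(\bfu,g)=\pr\{g\in\Lambda_t(\bfu)\}$, so that $\sum_g\psi_t(\bfu,g)\le L$. Given a word $\bfx\in\Sigma_q^n$ and distinct positions $b_1,\ldots,b_{a+1}$, let $\bfu_t=\bfx\setminus\{b_1,\ldots,b_t\}$ and $g_t=g(b_t,\{b_1,\ldots,b_t\})$. Give the tuple $(\bfx,b_1,\ldots,b_{a+1})$ the weight $\prod_{t=1}^{a+1}\psi_t(\bfu_t,g_t)$.

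The tuple is determined by $\bfu_{a+1}$ and the pairs $(g_t,x_{b_t})$. Moreover, $\bfu_t$ is determined by $\bfu_{a+1}$ and the pairs with index greater than $t$. Summing over the first pair, then over the second, and so on, shows that the total weight is at most $q^{n-a-1}(qL)^{a+1}$. By Lemma~\ref{lem:sim}, a $\zeta$-chain has weight at least $\zeta^{a+1}$. So the average number of $\zeta$-chains of a codeword is at most $q^r(L/\zeta)^{a+1}$, and~(\ref{eq:v}) applies.
\end{IEEEproof}

\subsection{Positions That Are Rarely Located}

When $k$ is large, a code might collect its gain from many positions, each of which is located with a very small probability. The next lemma excludes this. It uses the following standard fact, whose proof is included in Appendix~\ref{app:B}.

\begin{claim}\label{cl:var}
Let $F$ be a uniform $j$-subset of a finite set, where $j\ge1$, and let $T$ be a uniform $i$-subset of $F$. Every real function $f$ satisfies $\Var\bigl(\E[f(F)\mid T]\bigr)\le\frac ij\Var f(F)$.
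\end{claim}

\begin{lemma}\label{lem:diffuse}
Fix $0<\eta<1/4$ and let $\Delta=\frac kn\,\E\sum_{e:\,\varphi_X(e)<\eta}\varphi_X(e)$. For large $n$,
$$\Delta\le\delta(\eta)\triangleq\max\Bigl\{\sqrt\eta,\ \frac{5(a+1)}{\ln(1/(2\sqrt\eta))}\Bigr\}.$$
\end{lemma}

\begin{IEEEproof}
Assume that $\Delta>\sqrt\eta$. Since $\Delta\le k\eta$, we have $k>1/\sqrt\eta$. Let $T_t=\{e_1,\ldots,e_t\}$, $Y_t=X\setminus T_t$ and $g_t=g(e_t,T_t)$, and put
$$I_t=\ln(n-t+1)-\ent(g_t\mid Y_t)\ge0.$$
The gap $g_t$ is uniform on $[0,n-t]$ and independent of $Y_{t-1}$. Also, $Y_{t-1}$ is determined by $Y_t$, $g_t$ and one symbol. Hence
$$\ent(Y_{t-1})+\ln(n-t+1)\le\ent(Y_t)+\ent(g_t\mid Y_t)+\ln q.$$
Summing over $t$ gives
\begin{equation}\label{eq:budget}
\sum_{t=1}^kI_t\le\ent(Y)-\ent(X)+k\ln q\le r\ln q\le(a+1)\ln(n/k).
\end{equation}

We now bound $I_t$ from below, for $\eta k\le t\le k$. Let $\xi=\varphi_X(e_t\mid T_{t-1})$ if $\varphi_X(e_t)<\eta$, and let $\xi=0$ otherwise. Condition on $X$ and $e_t$, and apply Claim~\ref{cl:var} to the indicator of $e_t\in R_X(S)$, with $F=S\setminus\{e_t\}$ and $T=T_{t-1}$. It shows that $\varphi_X(e_t\mid T_{t-1})$, whose conditional mean is $\varphi_X(e_t)$, has conditional variance at most $\frac tk\varphi_X(e_t)$. Therefore
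$$\E\xi=\frac\Delta k,\qquad \E\xi^2\le\Bigl(\eta+\frac tk\Bigr)\frac\Delta k\le\frac{2t}k\cdot\frac\Delta k .$$
Run $\Lambda_t$ independently $K=\lceil k/(2t)\rceil$ times on $Y_t$, and take the union of the lists. By Lemma~\ref{lem:sim}, the union contains $g_t$ with probability
$$\nu\ge\E\bigl[1-(1-\xi)^K\bigr]\ge K\,\E\xi-\binom K2\E\xi^2\ge\frac{K\Delta}{2k}\ge\frac\Delta{4t}.$$
It contains an independent uniform gap with probability $\nu'\le KL/(n-k)$.

The quantity $I_t$ is the Kullback--Leibler divergence between the law of $(Y_t,g_t)$ and the law of $Y_t$ paired with an independent uniform gap. By data processing, and since $(1-\nu)\ln(1-\nu)\ge-\nu$,
$$I_t\ge\nu\Bigl(\ln\frac{\nu}{\nu'}-1\Bigr)\ge\frac\Delta{4t}\Bigl(\ln\frac{\Delta(n-k)}{2kL}-1\Bigr)\ge\frac\Delta{5t}\ln\frac nk .$$
Here we used $\Delta>\sqrt\eta$, $L=O(\ln^2n)$ and $n/k\ge n^\varepsilon$. Finally,
$$\sum_{t=\lceil\eta k\rceil}^k\frac1t\ge\ln\frac k{\eta k+1}\ge\ln\frac1{2\sqrt\eta},$$
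and the lemma follows from~(\ref{eq:budget}).
\end{IEEEproof}

\subsection{An Extremal Problem for Waiting Times}

Consider a process that makes at most $a$ jumps, and whose jump probability does not increase from one jump to the next. We show that the probability of a jump at time $k$ is largest when the jump probabilities are all equal.

\begin{lemma}\label{lem:geo}
Let $1\ge\lambda_1\ge\cdots\ge\lambda_a\ge0$. Let $\tau_1,\ldots,\tau_a$ be independent, where $\tau_i$ is geometric on $\{1,2,\ldots\}$ with success probability $\lambda_i$, and $\tau_i=\infty$ if $\lambda_i=0$. For every $k\ge1$,
$$\Phi\triangleq\sum_{j=1}^a\pr\{\tau_1+\cdots+\tau_j=k\}\le\frac{\gamma(k,a)}k.$$
\end{lemma}

\begin{IEEEproof}
Write $\beta(k,a)=\gamma(k,a)/k$. By~(\ref{eq:gamma}), this is the maximum of $\Phi$ over equal parameters. We use induction on $a$. The case $a=0$ is trivial, and for $k\le a$ we have $\beta(k,a)=1\ge\Phi$. So let $k>a\ge1$. Since $\Phi$ is a polynomial in the parameters, we may assume that they maximize it.

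If $\lambda_a=0$, then $\Phi\le\beta(k,a-1)$ by induction. If $\lambda_1=1$, then $\Phi\le\beta(k-1,a-1)$ by induction. Both bounds are at most $\beta(k,a)$, by~(\ref{eq:gamma}). It remains to exclude a maximizer whose parameters lie in $(0,1)$ and are not all equal.

For such a maximizer, write $\lambda_l=\cdots=\lambda_m>\lambda_{m+1}=\cdots=\lambda_a$, with $l$ minimal. We can slightly decrease the first of these two groups, or slightly increase the second, without violating the order. Hence
\begin{equation}\label{eq:kkt}
\sum_{i=l}^m\frac{\partial\Phi}{\partial\lambda_i}\ge0\ge\sum_{i=m+1}^a\frac{\partial\Phi}{\partial\lambda_i}.
\end{equation}

For a power series $F(z)$, let $F[t]$ be the coefficient of $z^t$, and let $\rho(F)=F[k+1]/F[k]$. Define
$$A_i=\frac{\lambda_iz}{1-(1-\lambda_i)z},\qquad B_i=\sum_{j=i}^aA_i\cdots A_j,\qquad F_i=A_1\cdots A_i\,B_i .$$
Then $\Phi=B_1[k]$. Since $\lambda_i^2\,\partial A_i/\partial\lambda_i=A_i^2(1-z)/z$, we get
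$$\lambda_i^2\,\frac{\partial\Phi}{\partial\lambda_i}=F_i[k+1]-F_i[k].$$
As $F_i[k]>0$, the derivative has the sign of $\rho(F_i)-1$. So~(\ref{eq:kkt}) gives indices $l\le i\le m<i'$ with $\rho(F_i)\ge1\ge\rho(F_{i'})$. We reach a contradiction by proving that
\begin{equation}\label{eq:mono}
\rho(F_i)<\rho(F_{i+1})\qquad\text{for all }l\le i<a.
\end{equation}

Put $Q=A_1\cdots A_{i-1}A_i^2$ and $Q'=QB_{i+1}$. Then $F_i=Q+Q'$ and $F_{i+1}=Q'C$, where
$$C=\frac{A_{i+1}}{A_i}=\frac{\lambda_{i+1}}{\lambda_i}\Bigl(1+\frac{(\lambda_i-\lambda_{i+1})z}{1-(1-\lambda_{i+1})z}\Bigr)$$
has nonnegative coefficients. Recall that nonnegative log-concave sequences without internal zeros are closed under convolution and under taking tail sums. In particular, the coefficients of $Q$ are log-concave. They are positive exactly from the index $i+1$ on, and $i+1<k$. Hence
$$Q[k+1-t]\ge\rho(Q)\,Q[k-t]\qquad\text{for all }t\ge0,$$
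with strict inequality for $t=k-i$. Multiply by $(B_{i+1}C)[t]$, which is positive for all $t\ge1$, and sum over $t$. This gives $\rho(F_{i+1})>\rho(Q)$.

We also have $\rho(F_{i+1})\ge\rho(Q')$. For $i\ne m$, this holds because $C=1$. For $i=m$, the coefficients
$$B_{m+1}[t]=\lambda_a\,\pr\{\tau_{m+1}+\cdots+\tau_a\ge t\},\qquad t\ge1,$$
are log-concave, and hence so are those of $Q'$. The same summation, applied to $Q'$ and $C$, gives the inequality.

Since $\rho(F_i)$ is an average of $\rho(Q)$ and $\rho(Q')$ with the positive weights $Q[k]$ and $Q'[k]$, we obtain~(\ref{eq:mono}).
\end{IEEEproof}

\subsection{The Converse Bound}

The following theorem, combined with Theorem~\ref{th:red}, proves the second part of Theorem~\ref{th:main}.

\begin{theorem}\label{th:count}
It holds that $\E|R_X(S)|\le\gamma(k,a)+o(1)$.
\end{theorem}

\begin{IEEEproof}
Fix $0<\zeta\le\eta<1/4$, and put $\kappa=J/\eta$. For a codeword $\bfx$, let $U=\{e:\varphi_{\bfx}(e)\ge\eta\}$. By~(\ref{eq:mass}), $|U|\le\kappa n/k$. For a sequence $\bfb=(b_1,\ldots,b_j)$ of $j\le a$ distinct positions, let
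$$V(\bfb)=\bigl\{e\in U\setminus\{b_1,\ldots,b_j\}:\ \varphi_{\bfx}(e\mid\{b_1,\ldots,b_i\})\ge\zeta\text{ for all }0\le i\le j\bigr\}.$$
This set can only shrink when $\bfb$ is extended.

Scan $e_1,e_2,\ldots$ in order, starting with the empty sequence $\bfb$. \emph{Accept} $e_t$, and append it to $\bfb$, if $\bfb$ has fewer than $a$ terms and $e_t\in V(\bfb)$. From now on, $\bfb$ denotes the sequence obtained after scanning $e_1,\ldots,e_{k-1}$. By symmetry,
$$\E|R_X(S)|=k\,\pr\{e_k\in R_X(S)\}.$$
We split the event on the right into four cases and bound the contribution of each, including the factor $k$.

\textbf{Case 1:} $e_k\notin U$. The contribution is $\Delta$, which is at most $\delta(\eta)$ by Lemma~\ref{lem:diffuse}.

\textbf{Case 2:} $e_k\in U\setminus V(\bfb)$. Then $\varphi_{\bfx}(e_k\mid B)<\zeta$ for some $B\subseteq(U\cap S)\setminus\{e_k\}$ with $|B|\le a$. For fixed $\bfx$, $e$ and $B$ with $\varphi_{\bfx}(e\mid B)<\zeta$, we have
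$$\pr\{e_k=e,\ B\subseteq S,\ e\in R_{\bfx}(S)\}\le\frac1n\Bigl(\frac kn\Bigr)^{|B|}\zeta .$$
So the contribution is at most $\sum_{j=0}^a(k|U|/n)^{j+1}\zeta\le(a+1)\kappa^{a+1}\zeta$.

\textbf{Case 3:} $e_k\in V(\bfb)$ and $\bfb$ has $a$ terms. Then $(\bfb,e_k)$ is a $\zeta$-chain. A given $\zeta$-chain is contained in $S$ and ends with $e_k$ with probability at most $\frac1n(k/n)^a$. By Lemma~\ref{lem:chain}, the contribution is $o(1)$.

\textbf{Case 4:} $e_k$ is accepted. Fix $\bfx$. Suppose first that the scan is applied to an infinite sequence of independent uniform positions. In each state, the waiting time for the next acceptance is independent of the position that is accepted. Hence, given the entire accepted sequence $b_1,b_2,\ldots$, the waiting times are independent and geometric, with the nonincreasing parameters
$$\lambda_i=|V(b_1,\ldots,b_{i-1})|/n,\qquad i\in[a],$$
which are taken to be $0$ once $V$ is empty. By Lemma~\ref{lem:geo}, the $k$-th position is accepted with probability at most $\gamma(k,a)/k$.

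It remains to account for sampling without replacement. In both models, condition on $e_k=e$, where $e\in U$. This event has probability $1/n$. The scan does not distinguish between positions outside $U$, so merge them into one value. Without replacement, at step $t<k$ each unused element of $U$ is drawn with probability $1/(n-t)$. So the two conditional laws of step $t$ differ in total variation by at most
$$|U|\Bigl(\frac1{n-k}-\frac1n\Bigr)+\frac{|U\cap\{e,e_1,\ldots,e_{t-1}\}|}n .$$
The expectation of this bound is $O(\kappa/n)$. Coupling the models step by step, they agree except with probability $O(\kappa k/n)$. As $k|U|/n\le\kappa$, the contribution of this case is at most $\gamma(k,a)+O(\kappa^2k/n)$.

Adding the four cases gives
$$\limsup_{n\to\infty}\bigl(\E|R_X(S)|-\gamma(k,a)\bigr)\le\delta(\eta)+(a+1)\kappa^{a+1}\zeta .$$
Let $\zeta\to0$, and then let $\eta\to0$.
\end{IEEEproof}

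\section{Constant $k$ and Independent Deletions}\label{sec:cons}

For constant $k$, both logarithms in Theorem~\ref{th:main} equal $\log n+O(1)$. This gives the entire staircase.

\begin{corollary}\label{cor:fixed}
Fix $q\ge2$ and $0\le a<k$. Suppose that $(a+1)\log n-r\to\infty$ and, if $a\ge1$, that $r-a\log n\to\infty$. Then $W(n,k,r)\to k-\gamma(k,a)$. If instead $r-k\log n\to\infty$, then $W(n,k,r)\to0$.
\end{corollary}

For $k\ge2$, maximizing $k\lambda(1-\lambda)^{k-1}$ and $k\lambda(1-\lambda^{k-1})$ gives
$$\gamma(k,1)=\Bigl(1-\frac1k\Bigr)^{k-1},\qquad\gamma(k,k-1)=(k-1)\,k^{-1/(k-1)} .$$
For two deletions, a code with redundancy $1.99\log n$ is thus asymptotically no better than one that protects half of the word against a single deletion. The optimal expected distance is $3/2+o(1)$. For large $k$, the last step has height $k-\gamma(k,k-1)=\ln k+1+o(1)$. So, for a large constant $k$, a code that falls short of $k\log n$ by any unbounded number of symbols has expected distance at least about $\ln k+1$.

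Next, consider the channel $\del(p)$, which deletes each symbol independently with probability $p$. Define
$$\gamma(\infty,a)\triangleq\max_{\mu\ge0}\ \sum_{j=1}^aj\,\frac{\eu^{-\mu}\mu^j}{j!}.$$
For $a\ge1$, the maximizer in~(\ref{eq:gamma}) satisfies $k\lambda=\Theta(1)$, as shown in Section~\ref{sec:code}. Hence the Poisson approximation gives $\gamma(k,a)\to\gamma(\infty,a)$ as $k\to\infty$.

\begin{corollary}\label{cor:iid}
Fix $q\ge2$, $\varepsilon>0$ and a non-integer $\alpha>0$. Let $p\le n^{-\varepsilon}$ and $np\to\infty$. Over $\del(p)$, the minimum expected Levenshtein distance, over all codes of redundancy at most $\alpha\log(1/p)$ and all decoders, is
$$np-\gamma(\infty,\lfloor\alpha\rfloor)+o(1).$$
\end{corollary}

\begin{IEEEproof}
Let $a=\lfloor\alpha\rfloor$. Given the number $k$ of deletions, the channel is the $k$-deletion channel, and the gain is at most $k$. By the Chernoff bound, the values of $k$ outside the range $np/2\le k\le2np$ contribute at most $o(1)$ to the expected gain. Inside this range, $k\le n^{1-\varepsilon/2}$ and $\log\bigl(n/(k\ln2k)\bigr)=(1+o(1))\log(1/p)$. Applying the second part of Theorem~\ref{th:main} to the value of $k$ with the largest gain gives the lower bound.

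For the upper bound, the lazy decoder settles $a=0$. For $a\ge1$, use the prefix code with $m=\lfloor\mu/p\rfloor$, where $\mu$ attains $\gamma(\infty,a)$. Its decoder does not depend on $k$. The proof of Lemma~\ref{lem:ach} applies with $N\sim\Bin(m,p)$, which tends to a Poisson variable of mean $\mu$, and with $pD$ in place of $kD/n$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

We found the optimal expected Levenshtein distance over the $k$-deletion channel, up to $o(1)$, for $k\le n^{1-\varepsilon}$ and redundancy $O(\log n)$, outside a window around each step. The windows have width $O(1)$ for constant $k$, and $O(\log\log k)$ for growing $k$. In this range, no code does asymptotically better than a checksum on a prefix. The following problems remain open.
\begin{enumerate}
\item Determine $W(n,k,r)$ inside the windows, starting with $k=1$ and codes of size $cq^n/n$.
\item For growing $k$, decide whether the factor $\ln2k$ in Theorem~\ref{th:main} is needed. A code might save redundancy by protecting only long runs.
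\item Determine the optimal gain when the number $a$ of units of redundancy grows with $n$.
\item Find the corresponding trade-off when the decoder must output a codeword.
\end{enumerate}

\appendices

\section{Proof of Claim~\ref{cl:irr}}\label{app:A}

Call a position \emph{marked} if a $(v,\sigma)$-repeat with $\sigma\le5M$ begins there. Split the positions into residue classes modulo $v+5M$. Let $n_i$ be the size of class $i$, and let $N_i$ be the number of its marked positions.

In a uniform word of $\Sigma_q^n$, the positions of one class are marked independently, each with probability at most $5Mq^{-v}$. So the mean of $\exp(N_i)$ is at most $\exp(10Mn_iq^{-v})$. Passing to a uniform codeword multiplies this bound by at most $q^r$. Jensen's inequality then gives $\E N_i\le r\ln q+10Mn_iq^{-v}$. Each marked position makes at most $4w+1$ positions irregular, and $S$ is independent of $X$. Therefore
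$$\E Z\le\frac kn(4w+1)\bigl((v+5M)\,r\ln q+10Mnq^{-v}\bigr)=O\bigl(n^{-\varepsilon}\ln^5n+kvq^{-v}\bigr)=o(1).$$

\section{Proof of Claim~\ref{cl:var}}\label{app:B}

We use the contraction method for bounding eigenvalues; see~\cite[Ch.~13]{LP17}. Consider the Markov chain on $j$-sets that passes to a uniform $i$-subset and then to a uniform $j$-set containing it. Its transition operator $\mathcal P$ is symmetric. If $f$ has mean zero, then $\Var(\E[f(F)\mid T])=\E[f(F)\,\mathcal Pf(F)]$. So it suffices to show that every nonconstant eigenfunction has eigenvalue at most $i/j$.

Call two $j$-sets adjacent if they differ by exchanging one element. For adjacent sets, couple their $i$-subsets through the corresponding transposition. With probability $1-i/j$ the two subsets coincide, and we complete them to the same $j$-set. Otherwise we couple the completions through the transposition, so they are equal or adjacent. Hence the largest difference of $\mathcal Pf$ between adjacent sets is at most $i/j$ times that of $f$. The latter is positive when $f$ is nonconstant, which gives the bound on the eigenvalue.

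\end{document}
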